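# Kernel Adjusted Density Estimation: A Short Proof of the Corrected Bias and Variance Expansions

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the bias and variance expansions for the kernel adjusted density estimator of Srihera and Stute (2011). One inequality reduces the estimator to an ordinary kernel estimator, and the required limits follow from dominated convergence. The original theorem is false as printed, so we prove a corrected version and justify the corrections by examples. Kernel and density are assumed square integrable, with either the density bounded or the kernel bounded and compactly supported. The bias remainder is $o(h^2)$ in general, and $O(h^3)$ under a Lipschitz condition on $f''$ and one more moment. For unbounded densities, both bias statements need a further moment.

*Key words:* Kernel density estimator, adapted kernel, bias, variance

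## 1. Introduction and Main Results

Let $X, X_1,\dots,X_n$ be independent with common density $f$. The classical estimator of $f$, due to Rosenblatt (1956) and Parzen (1962), is

$$f_n(x)=\frac1{nh}\sum_{j=1}^nK\Big(\frac{x-X_j}{h}\Big),$$

with kernel $K$ and bandwidth $h>0$. Srihera and Stute (2011) smooth the data a second time, now with the kernel $u\mapsto\sigma f_n(\sigma u+\theta)$. After removal of the diagonal terms this gives

$$\hat f_n(x)=\frac{\sigma}{n(n-1)h^2}\sum_{i\ne j}K\Big(\frac{\sigma x-\sigma X_i+\theta h-hX_j}{h^2}\Big).\tag{1.1}$$

Write

$$B_n=\frac h\sigma f'(x)\,\mathbb E(\theta-X)+\frac{h^2}{2\sigma^2}f''(x)\,\mathbb E(\theta-X)^2 .$$

Their main result, Theorem 1.1 of that paper, asserts that

$$\operatorname{Bias}\hat f_n(x)=B_n+O(h^3),\qquad nh\operatorname{Var}\hat f_n(x)=\sigma f(x)\int f^2+o(1)\tag{1.2}$$

as $h\to0$ and $nh\to\infty$, uniformly for bounded $\theta$ and $1/\sigma$. It is assumed there that $K$ is a symmetric density with compact support, that $f$ is $C^2$ near $x$, and that $\mathbb EX^2<\infty$. A variant admits bounded kernels with a third moment, if $f$ is bounded and continuous.

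In this generality (1.2) is false. For instance, the bias remainder may be of exact order $h^{5/2}$, see Example 2.1. We therefore have to correct the statement, and shall work under the following conditions:

(C1): $K$ is a symmetric density with $\int|u|^3K(u)du<\infty$ and $\int K^2<\infty$.

(C2): $f$ is $C^2$ near $x$, with $\mathbb EX^2<\infty$ and $\int f^2<\infty$.

(C3): $f$ is bounded, or $K$ is bounded and has compact support.

These hold under the assumptions of the variant. In the compact support setting, they add only that $f$ and $K$ are square integrable and not both unbounded. Put $m=2$ if $f$ is bounded and $m=3$ otherwise.

**Theorem 1.1.** *Assume (C1)–(C3), and let $n\to\infty$, $h\to0$ and $nh\to\infty$. If $\mathbb E|X|^m<\infty$, then*

$$\operatorname{Bias}\hat f_n(x)=B_n+o(h^2).\tag{1.3}$$

*If $\mathbb E|X|^{m+1}<\infty$ and $f''(z)-f''(x)=O(|z-x|)$ as $z\to x$, then*

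$$\operatorname{Bias}\hat f_n(x)=B_n+O(h^3).\tag{1.4}$$

*Under (C1)–(C3) alone,*

$$nh\operatorname{Var}\hat f_n(x)=\sigma\Big[f(x)\int f^2+o(1)\Big].\tag{1.5}$$

*For any $\theta_0<\infty$ and $\sigma_0>0$, all three statements are uniform in $|\theta|\le\theta_0$ and $\sigma\ge\sigma_0$.*

The leading terms, the bandwidths and the parameter range are those of (1.2). For bounded $\sigma$, (1.5) is exactly the variance formula in (1.2). Section 2 shows that none of the added assumptions can be omitted, and that the error term in (1.5) has to stay inside the bracket.

The proof rests on two devices. Let $V$ have density $K$ and be independent of $X$, and put

$$a=h/\sigma,\qquad T=X+hV,\qquad Z=x+a(\theta-T).$$

Then $T$ has density $g(t)=\mathbb Ef_n(t)$. First, each moment we need is expressed through $f(Z)$. Since $Z\to x$, the limits and their uniformity come from dominated convergence. Second, we compare $\hat f_n(x)$ directly with

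$$\tilde f_n(x)=\frac1{na}\sum_{i=1}^n g\Big(\theta+\frac{x-X_i}{a}\Big),\tag{1.6}$$

an ordinary kernel estimator with a nonrandom kernel.

The original proof forms the Hájek (1968) projection of (1.1), bounds a degenerate $U$-statistic, and finds the limits of three triple integrals (Lemmas 4.1–4.5 there). Here this is replaced by one inequality, Lemma 3.1, and the fact that $g\to f$ in $L^2$. The comparison with (1.6) also yields asymptotic normality.

**Theorem 1.2.** *Assume (C1)–(C3) and $\mathbb E|X|^m<\infty$. Fix $\sigma>0$ and $\theta=\mathbb EX$. If $nh\to\infty$ and $nh^5\to0$, then*

$$(nh)^{1/2}[\hat f_n(x)-f(x)]\to\mathcal N\Big(0,\ \sigma f(x)\int f^2\Big)\quad\text{in distribution.}$$

Several ingredients are known. The identity $\mathbb E\hat f_n(x)=\mathbb Ef(Z)$ appears in integral form in Srihera and Stute (2011), where it is also followed by a Taylor expansion, and (1.6) is the dominant part of their projection. Sorting covariances by common indices goes back to Hoeffding (1948), and our treatment of (1.6) follows the pattern of Parzen (1962). The limit $\int g^2\to\int f^2$ is standard, see, e.g., Chacón, Montanero and Nogales (2007, Lemma 1).

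One may also view (1.1) as an estimator of the type of Frees (1994) for the density of $X_1+a(X_2-\theta)$. Giné and Mason (2007) analyze such estimators through conditional densities, but for a fixed function of the observations, whereas here $a\to0$. Regression and rank versions of (1.1) are due to Eichner and Stute (2012, 2013). We know of no earlier correction of (1.2) and of no other proof. Estimated parameters $\theta$ and $\sigma$ are not considered in this note.

## 2. Why The Corrections Are Needed

The proofs of the theorems do not depend on this section. We use $\mathbb E\hat f_n(x)=\mathbb Ef(Z)$ and some other formulas from Section 3. Throughout, $x=\theta=0$, $K$ is a symmetric density supported in $[-1,1]$, and $c$ denotes positive constants. Except in Example 2.3 we take $\sigma=1$, so that $Z=-hX-h^2V$. In all four examples $f'(0)=f''(0)=0$, whence $B_n=0$.

Consider square integrability first. If $\int f^2=\infty$, the variance formula has no finite leading term. If $\int K^2=\infty$ and $f(0)>0$, then (3.2) is infinite for small $h$, and so is $\mathbb E\hat f_n^2(0)$.

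**Example 2.1** (smoothness). Let $0<\gamma<1$, and let $f$ be a continuous density with compact support which equals $c(1+|z|^{2+\gamma})$ near zero. For small $h$,

$$\operatorname{Bias}\hat f_n(0)=c\,\mathbb E|Z|^{2+\gamma}\sim c\,h^{2+\gamma}\,\mathbb E|X|^{2+\gamma}.$$

For bounded $K$, both sets of assumptions for (1.2) are satisfied. So (1.2) fails, and the exponent in (1.3) cannot be raised.

**Example 2.2** (moments). Let $f(z)=c\min(1,|z|^{-3-\gamma})$ with $0<\gamma<1$. This density is bounded, is constant near zero, and has all moments of order less than $2+\gamma$. For $h\le1$,

$$\operatorname{Bias}\hat f_n(0)\le-\tfrac c2\,\mathbb P(|Z|>2)\le-\tfrac c2\,\mathbb P(|X|>3/h),$$

which is a negative multiple of $h^{2+\gamma}$. Hence no moment of order below three suffices for (1.4).

**Example 2.3** (large $\sigma$). Let $f=K=1_{[-1/2,1/2]}$, $h=n^{-1/4}$ and $\sigma=h^{-2}$. Then $g$ is a trapezoid with $\int g^2=1-h/3$. Since $f\le1$, (3.3) and Lemma 3.1 give

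$$\big(na\operatorname{Var}\hat f_n(0)\big)^{1/2}\le(1-h/3)^{1/2}+O(h^{3/2}).$$

Therefore

$$nh\operatorname{Var}\hat f_n(0)-\sigma f(0)\int f^2\le-\frac1{3h}+O(h^{-1/2})\to-\infty .$$

Thus the $o(1)$ in (1.2) is not uniform in $\sigma\ge\sigma_0$.

**Example 2.4** (unbounded $f$). Let $q\ge2$, $0<\alpha<1/2$, $h_k=2^{-k}$ and $I_k=[2/h_k,\,2/h_k+h_k^4]$. Let $f$ be symmetric and, for $z\ge0$, proportional to

$$1_{[0,1]}(z)+|z-2|^{-\alpha}1_{(1,3)}(z)+\sum_{k\ge1}k^{-2}h_k^{q-4}1_{I_k}(z).$$

Then (C2) holds and $\mathbb E|X|^q<\infty$. Take $h=h_k$ and $n=k2^k$, so that $nh=k$. For $h^3\le v\le1$, on the event $\{X\in I_k,\ |V|\le v\}$ we have $|Z+2|\le2h^2v$, and hence almost surely

$$f(Z)\ge c(h^2v)^{-\alpha}.\tag{2.1}$$

With $v=1$ this yields

$$\operatorname{Bias}\hat f_n(0)\ge ck^{-2}h^{q-2\alpha}-f(0)\,\mathbb P(|Z|>1)=ck^{-2}h^{q-2\alpha}-O(h^q).$$

For $\alpha$ close to $1/2$, (1.3) therefore fails if $q<3$, and (1.4) fails if $q<4$, even for bounded $K$. So $m=3$ cannot be lowered for unbounded $f$.

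To see that (C3) cannot be omitted, take $q=2$, $5/11<\alpha<1/2$ and $K(u)=c|u|^{-\alpha}$ on $[-1,1]$. Then (C1) holds, and (2.1) with $v=h^3$ gives

$$\mathbb E[K(V)f(Z)]\ge ck^{-2}h^{2-5\alpha}\int_{-h^3}^{h^3}K^2\ \ge\ ck^{-2}h^{5-11\alpha}.$$

With $H\ge 0$ as in Section 3, $\hat f_n(0)$ is the average of the variables $\frac12[H(X_i,X_j)+H(X_j,X_i)]$, $i<j$. Their covariances are variances of conditional expectations, hence nonnegative. Keeping only the diagonal terms, we get

$$\operatorname{Var}\hat f_n(0)\ge n^{-2}\big[\mathbb EH^2(X_1,X_2)-2(\mathbb Ef(Z))^2\big].$$

By Cauchy–Schwarz, $(\mathbb Ef(Z))^2\le h^{-1}\int f^2\int g^2=O(1/h)$. Together with (3.2), this shows

$$nh\operatorname{Var}\hat f_n(0)\ge ck^{-3}h^{5-11\alpha}-O(1/n)\to\infty .$$

## 3. Lemmas and Proofs

To obtain uniformity, we let $\theta$ and $\sigma$ depend on $n$ in an arbitrary way, subject to $|\theta|\le\theta_0$ and $\sigma\ge\sigma_0$. Then $a\le h/\sigma_0\to0$ and, for $h\le1$,

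$$|Z-x|\le aW,\qquad\text{where }W=\theta_0+|X|+|V|.$$

In particular, $Z\to x$ pointwise. Put

$$H(z,y)=\frac1{ah}K\Big(\frac{x+a(\theta-y)-z}{ah}\Big),\qquad p(z)=\mathbb EH(z,X)=\frac1a\,g\Big(\theta+\frac{x-z}a\Big).$$

Thus $\hat f_n(x)$ is the average of the $H(X_i,X_j)$, $i\ne j$, and $\tilde f_n(x)$ is the average of the $p(X_i)$.

The key point is that *$H(\cdot,y)$ is the conditional density of $Z$ given $X=y$*, so that $p$ is the density of $Z$. Since $H(Z,X)=K(V)/(ah)$ and $ap(Z)=g(T)$, we can read off

$$\mathbb EH(X_1,y)=\mathbb E[f(Z)\mid X=y],\qquad \mathbb E\hat f_n(x)=\mathbb E\tilde f_n(x)=\mathbb Ef(Z),\tag{3.1}$$

$$\mathbb EH^2(X_1,X_2)=\mathbb E[H(Z,X)f(Z)]=\frac{\mathbb E[K(V)f(Z)]}{ah},\tag{3.2}$$

$$na\operatorname{Var}\tilde f_n(x)=a\int p^2f-a\Big(\int pf\Big)^2=\mathbb E[g(T)f(Z)]-a(\mathbb Ef(Z))^2.\tag{3.3}$$

*Proof of (1.3) and (1.4) for bounded $f$.* Define $r$ by $r(x)=0$ and

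$$f(z)=f(x)+f'(x)(z-x)+\big[\tfrac12f''(x)+r(z)\big](z-x)^2 .$$

By Taylor's theorem, $r$ is continuous at $x$. As $f$ is bounded, so is $r$. Insert $z=Z$ and take expectations. By (3.1) and $\mathbb EV=0$,

$$\operatorname{Bias}\hat f_n(x)=B_n+\tfrac12f''(x)a^2h^2\,\mathbb EV^2+\mathbb E[r(Z)(Z-x)^2].$$

The middle term is $O(h^4)$. The last one is bounded in modulus by $a^2\mathbb E[|r(Z)|W^2]$, which is $o(h^2)$ by dominated convergence. Under the assumptions of (1.4), a bound $|r(z)|\le C|z-x|$ holds near $x$ and hence, with a larger $C$, everywhere. The last term is then bounded by $Ca^3\mathbb EW^3=O(h^3)$. $\square$

The variance is handled by the following inequality, which holds for arbitrary densities $f$ and $K$.

**Lemma 3.1.** *For all $n\ge2$,*

$$na\,\mathbb E[\hat f_n(x)-\tilde f_n(x)]^2\le a\,\mathbb Ef^2(Z)+\frac{2\,\mathbb E[K(V)f(Z)]}{(n-1)h}.$$

*Proof.* We may assume that the right-hand side is finite. The difference $\hat f_n(x)-\tilde f_n(x)$ is the average of the $n(n-1)$ variables

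$$G_{ij}=H(X_i,X_j)-p(X_i),\qquad i\ne j.$$

Integrating $G_{ij}$ over $X_j$ gives zero. Hence $\mathbb EG_{ij}G_{kl}=0$ unless $j\in\{k,l\}$ and $l\in\{i,j\}$. This leaves two kinds of terms.

There are $2n(n-1)$ terms with $\{k,l\}=\{i,j\}$. By Cauchy–Schwarz, each is at most $\mathbb EG_{12}^2\le\mathbb EH^2(X_1,X_2)$.

There are $n(n-1)(n-2)$ terms with $l=j$ and $k\ne i$. Here the two factors are independent given $X_j$. By (3.1), each such term equals $\operatorname{Var}\mathbb E[f(Z)\mid X]\le\mathbb Ef^2(Z)$.

Add up, multiply by $na/[n(n-1)]^2$ and use (3.2). $\square$

*Proof of (1.5) for bounded $f$.* We have

$$\mathbb Ef^2(Z)=O(1),\qquad\mathbb E[K(V)f(Z)]=O(1),\qquad\mathbb E\big[g(T)|f(Z)-f(x)|\big]\to0.\tag{3.4}$$

The first relation is obvious, and the second follows from $\mathbb EK(V)=\int K^2$. The third holds by bounded convergence, since $g\le\sup f$.

From now on we use boundedness only through (3.4). As $g(t)=\mathbb Ef(t-hV)$, Jensen's inequality gives

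$$\|g-f\|_2^2\le\mathbb E\|f(\cdot-hV)-f\|_2^2\to0,$$

by continuity of translations in $L^2$ and bounded convergence. Hence $\mathbb Eg(T)=\int g^2\to\int f^2$. Inserting (3.4) into (3.3) and Lemma 3.1, we obtain

$$na\operatorname{Var}\tilde f_n(x)\to f(x)\int f^2,\qquad na\,\mathbb E[\hat f_n(x)-\tilde f_n(x)]^2\to0.\tag{3.5}$$

By the triangle inequality for standard deviations, $na\operatorname{Var}\hat f_n(x)\to f(x)\int f^2$. Since $h=\sigma a$, this is (1.5). $\square$

Theorem 1.1 is now proved for bounded densities. The other case needs one tail estimate in addition.

*Proof of Theorem 1.1 for unbounded $f$.* By (C3), $K$ is bounded with compact support. Given $\varepsilon>0$, choose $\delta>0$ such that $|f-f(x)|\le\varepsilon$ outside $J=\{z:|z-x|>\delta\}$. For large $n$, we have $H(z,y)=0$ whenever $z\in J$ and $a|y|\le\delta/2$. Moreover, $H(\cdot,y)$ is a density bounded by $\sup K/(\sigma_0a^2)$. If $\mathbb E|X|^q<\infty$, then $\mathbb P(a|X|>\delta/2)=o(a^q)$, and therefore

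$$\int_Jp=o(a^q),\qquad s:=\sup_Jp=o(a^{q-2}).$$

For the bias, the Taylor argument above applies to $\mathbb E\varphi(Z)$ with the bounded function $\varphi=f1_{J^c}$, which agrees with $f$ near $x$. The rest of $\mathbb Ef(Z)$ is

$$\int_Jfp\le\|f\|_2\Big(s\int_Jp\Big)^{1/2}=o(a^{q-1}).$$

Taking $q=3$ gives (1.3), and $q=4$ gives (1.4).

For the variance it suffices to check (3.4). With $q=2$ we have $s\to0$. Recalling that $g(T)=ap(Z)$, we find

$$\mathbb Ef^2(Z)\le(f(x)+\varepsilon)^2+s\int f^2,\qquad\mathbb E[K(V)f(Z)]\le\sup K\cdot\mathbb Ef(Z),$$

$$\mathbb E\big[g(T)|f(Z)-f(x)|\big]\le\varepsilon\int g^2+as\,[\mathbb Ef(Z)+f(x)].$$

As $\int g^2\to\int f^2$ and $\varepsilon$ was arbitrary, (3.4) follows. $\square$

*Proof of Theorem 1.2.* By (1.3), the bias is $O(h^2)=o((nh)^{-1/2})$. In view of (3.1) and (3.5), it remains to verify Lindeberg's condition for

$$(na)^{1/2}[\tilde f_n(x)-\mathbb E\tilde f_n(x)]=\sum_{i=1}^n(\eta_i-\mathbb E\eta_i),\qquad\eta_i=(a/n)^{1/2}p(X_i).$$

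Since $\eta_i\ge0$ and $\mathbb E\eta_i\to0$, we may do so without centering. For $\varepsilon>0$ and $\lambda=\varepsilon(na)^{1/2}$, (3.4) gives

$$n\,\mathbb E\big[\eta_1^21_{\{\eta_1>\varepsilon\}}\big]=\mathbb E\big[g(T)f(Z)1_{\{g(T)>\lambda\}}\big]=f(x)\int_{\{g>\lambda\}}g^2+o(1).$$

This tends to zero, because $g\to f$ in $L^2$ and the set $\{g>\lambda\}$ has Lebesgue measure at most $1/\lambda\to0$. $\square$

## 4. Conclusions

Under (C1)–(C3), the kernel adjusted estimator agrees with an ordinary kernel estimator of bandwidth $h/\sigma$, up to a mean square error of order $o(\sigma/(nh))$. Its variance expansion follows from this, and its bias is found by expanding the single expectation $\mathbb Ef(Z)$. Under the assumptions of Theorem 1.1, the leading terms found by Srihera and Stute (2011) are confirmed. Their remainder $O(h^3)$ requires more smoothness and more moments than they assumed.
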